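\documentclass[12pt,reqno]{amsproc}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,mathpazo,fullpage}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\renewcommand{\paragraph}[1]{\vspace{3mm}\textbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\unif}{\mathfrak{u}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TQ}{\operatorname{TQ}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Hades}{\textsf{HADES}}

\begin{document}

\title{HADES Revisited: A Short Proof of Singularity Detection \\ with Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

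\begin{abstract}
We give a short, self-contained proof of the theorem of Lim, Oberhauser and Nanda that their algorithm \Hades{} locates the singular set of a union of two transversely intersecting manifolds. Three elementary lemmas, a compactness argument and the law of large numbers replace the optimal transport, reach and spectral perturbation estimates of the original proof. The same lemmas determine how much transversality is needed. Some is: the conditions on tangent spaces in the original formal statement do not suffice on their own.
\end{abstract}

\maketitle

\section{Introduction}

Data that lie on a manifold look like a flat disk under strong magnification. Data that lie on a union of two manifolds look the same at most points, but along the intersection one sees two disks crossing. The algorithm \Hades{} of Lim, Oberhauser and Nanda \cite{hades} tells these pictures apart by giving each data point a \emph{singularity score}. Their main theorem says that, for a large uniform sample examined at a small radius $r$, the score is high at every point within $c_Ar$ of the intersection and low at every point farther than $c_Br$ from it.

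The proof in \cite{hades} estimates the Wasserstein distance between each magnified neighborhood and its flat model, and carries this estimate through every step of the algorithm. The theorem, however, asks only for the existence of suitable constants. For this it is enough to know that the neighborhoods converge, and that the score is continuous at their limits.

\paragraph{This Paper.} We prove the theorem along these lines, using none of the lemmas of \cite{hades}. The proof has three features.
\begin{enumerate}
\item \textbf{Simplicity:} The geometry is one change of variables, and the probability is the law of large numbers for finitely many functions. Curvature, displacement from the intersection and sampling error all disappear in a single limit.
\item \textbf{Strength:} Theorem \ref{thm:main} has the full conclusion of \cite[Theorem 7]{hades}. It needs only $C^1$ manifolds, and it holds for all PCA thresholds in the chosen interval at once.
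\item \textbf{Sharpness:} The result of \cite{hades} is announced for transverse intersections, but its formal hypotheses do not imply transversality, and under those hypotheses alone it is false. We assume a weak form of transversality. For a range of thresholds containing that of \cite{hades}, this assumption is necessary as well as sufficient (Proposition \ref{prop:sharp}).
\end{enumerate}
Our numbering of, and comments on, \cite{hades} refer to the arXiv version of November 2023.

\paragraph{Related Work.} Singularities in data have also been detected with persistent homology \cite{gad,tardis} and graph Laplacians \cite{avelin}. Recent work discusses \Hades{} and compares against it \cite{choi,huntsman}, but we know of no other proof of its guarantee.

The closest precedent for our strategy is due to M\"ader and Waas \cite{waas}. They show that magnified samples of a stratified space approach its tangent cones in the Hausdorff distance when the sampling error is small relative to the radius, and they recover the singular set by thresholding a function of the magnification. We apply this principle to measures. Blow-ups and proofs by compactness are standard in geometric measure theory \cite{simon}, and the bounded Lipschitz distance is used to compare point clouds with surfaces in \cite{blm}. Quantitative analyses of local PCA include \cite{alz,boricaud,lon,tinarrage}.

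Our transversality condition is known in variational analysis as subtransversality \cite{klt}, and an inequality of the same form appears in \cite{alz}. It is known to hold for clean intersections (see \cite{ac,dil}, and \cite{ygy} for related equivalences); we include the standard argument. The sampling step is the classical convergence of empirical measures \cite{varadarajan}.

\section{Algorithm}

We recall the score of \cite[Definitions 5 and 6]{hades}. Write $\Ball(x,r)$ for an open Euclidean ball, $B=\Ball(0,1)\subset\RR^D$, and $\unif_k$ for the uniform probability measure on the unit ball of $\RR^k$. A kernel parameter $\gamma>0$ is fixed throughout, and constants may depend on it. The \emph{maximum mean discrepancy} $\Delta$ between probability measures $\alpha,\beta$ on $\RR^k$ is given by
\[
\Delta(\alpha,\beta)^2=\iint e^{-\gamma\|x-y\|^2}\dd(\alpha-\beta)(x)\dd(\alpha-\beta)(y)
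=\mathbb{E}\,\big|\hat\alpha(W)-\hat\beta(W)\big|^2 .
\]
Here $\hat\alpha,\hat\beta$ are characteristic functions and $W\sim N(0,2\gamma I_k)$. The second expression \cite{sriperumbudur} comes from $e^{-\gamma\|z\|^2}=\mathbb{E}\,e^{\mathrm{i}\langle W,z\rangle}$. It shows that $\Delta$ is continuous under weak convergence and vanishes only when $\alpha=\beta$.

\begin{defn}
Let $\nu$ be a probability measure on $\overline B$ whose covariance matrix $\Sigma[\nu]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Put $\lambda_{D+1}=0$ and
\[ \TQ_k(\nu)=\frac{\lambda_{k+1}+\dots+\lambda_D}{\lambda_1+\dots+\lambda_D}. \]
Given $\eta\in(0,1)$, let $k$ be the least index with $\TQ_k(\nu)\le\eta$, and let the columns of $U\in\RR^{D\times k}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. The \emph{singularity score} of $\nu$ is
\[ \sigma_\eta(\nu)=\Delta\big((U^\top)_*\nu,\ \unif_k\big). \]
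\end{defn}

\begin{defn}
The \emph{magnification} $\rho_{x,r}$ of a finite measure $\rho$ is obtained by restricting $\rho$ to $\Ball(x,r)$, pushing forward by $y\mapsto(y-x)/r$, and normalising to mass one. The \emph{empirical singularity scores} of distinct points $X_1,\dots,X_n$ are
\[ \hat\sigma_i=\sigma_\eta\big((\mu_n^i)_{X_i,r}\big),\qquad\text{where}\quad \mu_n^i=\frac1n\sum_{l\ne i}\delta_{X_l}. \]
\end{defn}

When $\lambda_k>\lambda_{k+1}$, orthogonal invariance makes the score independent of the choice of $U$. Ties, zero covariance and empty balls may be treated by any convention, since they will not occur at the points covered by the theorem.

\section{Comparison with the optimal transport proof}

The two proofs use the same local models, a disk and a pair of crossing disks, and the same cutoff $\xi$. The original proof \cite[Appendix C]{hades} passes through more than thirty numbered statements, several of them imported from other papers. The table shows what replaces them.

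\begin{center}
\small
\begin{tabular}{p{0.18\textwidth}p{0.41\textwidth}p{0.30\textwidth}}
\toprule
\textbf{Task} & \textbf{In \cite{hades}} & \textbf{Here}\\
\midrule
Local geometry & Geodesic and volume bounds from the reach; explicit transport plans & One change of variables\\[1mm]
Stability of the score & Hoffman--Wielandt and Davis--Kahan theorems; Wasserstein bounds & A convergent subsequence of eigenvectors\\[1mm]
Crossing disks & Normal form by principal angles & The rank of a sum of two projections\\[1mm]
Sampling & Wasserstein concentration, localised to each random ball & The law of large numbers, applied globally\\
\bottomrule
\end{tabular}
\end{center}

The price is that $c_A$ and $r_0$ come from compactness, whereas the proof in \cite{hades} expresses them through $\xi$, the reach and the angle of intersection. Those expressions are not part of the theorem. The exponential decay of the failure probability in $n$ is retained.

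\section{Theoretical Guarantee}

\paragraph{Setup.} Let $M_1,M_2\subset\RR^D$ be compact $d$-dimensional $C^1$ submanifolds without boundary. Put $M=M_1\cup M_2$ and $S=M_1\cap M_2$. We take $S$ to be nonempty; the empty case is covered at the end of Appendix \ref{app:proof}. Assume that $T_pM_1\cap T_pM_2$ has the same dimension $d_0<d$ for all $p\in S$. Let $\mu$ be the Hausdorff measure $\HH^d$ on $M$, normalised to mass one, and let $X_1,X_2,\dots$ be independent with law $\mu$.

For $x\in M$, the distance to the other manifold is
\[ e(x)=\max\big(\dist(x,M_1),\dist(x,M_2)\big)\le\dist(x,S). \]
We call $M_1,M_2$ \emph{subtransverse} if, for some constant $C$,
\begin{equation}\label{eq:sub}
\dist(x,S)\le C\,e(x)\qquad\text{for all }x\in M.
\end{equation}
This holds for transverse intersections, by Proposition \ref{prop:sharp} below.

Let $\Pi_P$ denote orthogonal projection onto a subspace $P$. For $p\in S$, the matrix $A_p=\Pi_{T_pM_1}+\Pi_{T_pM_2}$ is positive semidefinite with trace $2d$. Its range is $T_pM_1+T_pM_2$, of dimension $m=2d-d_0>d$. Its $m$-th largest eigenvalue is thus a positive continuous function on the compact set $S$, and
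\begin{equation}\label{eq:eta}
0<\eta_*:=\min_{p\in S}\frac{\lambda_m(A_p)}{2d}\le\frac1m<\frac1d .
\end{equation}

\begin{thm}[Theoretical guarantee]\label{thm:main}
Let $M_1,M_2$ be subtransverse, and fix any $0<\eta_-\le\eta_+<\eta_*$. There are constants $\xi,c_A,c_B,r_0>0$, determined by $M$ and $\eta_\pm$, with the following property. Let $0<r\le r_0$ and $0<q<1$. For every sufficiently large $n$, with probability at least $q$, all $i\le n$ and all $\eta\in[\eta_-,\eta_+]$ satisfy:
\begin{enumerate}
\item If $\dist(X_i,S)\le c_Ar$, then $\hat\sigma_i>2\xi$.
\item If $\dist(X_i,S)\ge c_Br$, then $\hat\sigma_i<\xi$.
\end{enumerate}
Without subtransversality, the same is true once the hypothesis of {\rm(2)} is replaced by $e(X_i)\ge2r$.
\end{thm}

Taking $\eta_-=\eta_*/4$ and $\eta_+=3\eta_*/4$, say, makes all six constants depend only on $M$. The proof is in Appendix \ref{app:proof}, and has three ingredients:
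\begin{enumerate}
\item Magnifications of any good approximation of $\mu$ converge to a disk away from the other manifold, and to two crossing disks very near it (Lemma \ref{lem:blowup}).
\item The score is weakly continuous wherever PCA has no ties (Lemma \ref{lem:cont}).
\item A disk has score zero, and crossing disks have positive score (Lemma \ref{lem:models}).
\end{enumerate}

\paragraph{Remark.} The formal setup of \cite{hades} asks for constant $d_0$ and a lower bound $\phi>0$ on the principal angles between $T_pM_1$ and $T_pM_2$. As $d_0$ of these angles vanish, the bound must refer to the remaining ones. For each such angle $\theta$, the matrix $A_p$ has eigenvalues $1\pm\cos\theta$, and its other nonzero eigenvalues equal $2$. Hence $\eta_*\ge\sin^2(\phi/2)/d$, and $(0,\eta_*)$ contains the thresholds used in \cite{hades}.

Inequality \eqref{eq:sub} is also used in \cite{hades}, where Proposition 26 derives it from the angle bound. That derivation bounds the norm of the projection from $T_pM_1$ to $T_pM_2$ by $\cos\phi$, but this norm is $1$ when $d_0>0$. The next proposition, proved in Appendix \ref{app:sharp}, shows that \eqref{eq:sub} holds in the intended setting and cannot be omitted. The intersection is called \emph{clean} if $S$ is a $C^1$ submanifold with $T_pS=T_pM_1\cap T_pM_2$ for all $p\in S$. Transverse intersections are clean by the implicit function theorem.

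\begin{prop}\label{prop:sharp}
In the Setup, the following hold.
\begin{enumerate}
\item[(a)] If the intersection is clean, then $M_1,M_2$ are subtransverse.
\item[(b)] If $M_1,M_2$ are not subtransverse and $0<\eta<\eta_*$, then no constants $\xi,c_A,c_B,r_0>0$ give the guarantee {\rm(1)--(2)} of Theorem \ref{thm:main} at the threshold $\eta$.
\item[(c)] There are smooth compact surfaces in $\RR^4$, with $d_0=1$ and nonzero principal angle $\pi/3$, for which this failure occurs at every $\eta\in(0,1)\setminus\{\frac18,\frac12\}$.
\end{enumerate}
\end{prop}

\section{Conclusion}

The guarantee for \Hades{} follows from the weak convergence of magnified measures and the continuity of the score at their limits. Transversality enters only to convert distance from the intersection into distance from the other manifold. The proof uses no properties of $\Delta$ beyond weak continuity, orthogonal invariance and the separation of distinct measures, so it also applies to other statistical distances with these properties.

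\appendix

\section{Proof of the theoretical guarantee}\label{app:proof}

We work in the Setup. Subtransversality is used only in the last step.

\subsection{Measures on Manifolds}

For a $d$-dimensional subspace $P\subset\RR^D$, the \emph{disk} $\unif_P$ is the uniform probability measure on $P\cap B$. For $p\in S$, the \emph{cross} at $p$ is
\[ \chi_p=\tfrac12\big(\unif_{T_pM_1}+\unif_{T_pM_2}\big). \]
Let $\mathcal F$ be the set of $1$-Lipschitz functions $M\to[-1,1]$. Call a finite measure $\rho$ on $M$ \emph{$r$-accurate} if
\[ \|\rho-\mu\|_{\BL}:=\sup_{f\in\mathcal F}\Big|\int f\dd(\rho-\mu)\Big|\le r^{d+2}. \]

We need two facts from calculus. First, near any of its points $p$, a $C^1$ submanifold $N$ is a graph over $T_pN$. That is, it is parametrised by $\psi(a)=p+a+h(a)$ for small $a\in T_pN$, where $h$ is a $C^1$ map into $(T_pN)^\perp$ with $h(0)=0$ and $h'(0)=0$. Thus $\psi$ does not decrease distances, its Jacobian $J(a)$ tends to $1$ as $a\to0$, and
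\begin{equation}\label{eq:chart}
\psi(a)-\psi(b)=a-b+o(\|a-b\|)\qquad\text{as }a,b\to0.
\end{equation}
Second, $\HH^d(S)=0$. Indeed, at $p\in S$ we have $T_pM_1\not\subset T_pM_2$, so one of the local defining functions of $M_2$ has nonzero derivative along $M_1$. Near $p$, the set $S$ therefore lies in a hypersurface of $M_1$. Consequently
\begin{equation}\label{eq:sum}
\HH^d(M)\,\mu=\HH^d|_{M_1}+\HH^d|_{M_2}.
\end{equation}

\begin{lem}\label{lem:blowup}
Let $x_j\to p$ in $M$, let $r_j\to0$, and let $\rho_j$ be $r_j$-accurate. Write $\nu_j=(\rho_j)_{x_j,r_j}$.
\begin{enumerate}
\item[(a)] If $e(x_j)/r_j\to0$, then $p\in S$ and $\nu_j\to\chi_p$ weakly.
\item[(b)] If $x_j\in M_1$ and $e(x_j)\ge2r_j$ for all $j$, then $\nu_j\to\unif_{T_pM_1}$ weakly. The same holds with $M_2$ in place of $M_1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f$ be a Lipschitz function supported in $\Ball(0,2)$, and put $f_j(y)=f((y-x_j)/r_j)$. Let $N$ be $M_1$ or $M_2$. If $\dist(x_j,N)\ge2r_j$, then $f_j$ vanishes on $N$.

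Suppose instead that $\dist(x_j,N)=o(r_j)$. Then $p\in N$, and there are $a_j\to0$ with $\|\psi(a_j)-x_j\|=o(r_j)$. For large $j$, the substitution $y=\psi(a_j+r_jv)$ gives
\[
r_j^{-d}\int_N f_j\dd\HH^d=\int_{v\in T_pN,\ \|v\|\le3} f\Big(\frac{\psi(a_j+r_jv)-x_j}{r_j}\Big)\,J(a_j+r_jv)\dd v .
\]
Larger $v$ do not contribute, because $\psi$ does not decrease distances. Uniformly on $\|v\|\le3$, the argument of $f$ tends to $v$ by \eqref{eq:chart}, and the Jacobian tends to $1$. So the integral tends to $\int_{T_pN}f\dd\HH^d$.

The functions $f_j$ are uniformly bounded with Lipschitz constants $O(1/r_j)$, so accuracy gives $r_j^{-d}\int f_j\dd(\rho_j-\mu)=O(r_j)$. Together with \eqref{eq:sum}, this yields
\begin{equation}\label{eq:limit}
\HH^d(M)\,r_j^{-d}\int f\Big(\frac{y-x_j}{r_j}\Big)\dd\rho_j(y)\longrightarrow\int f\dd\tau,
\end{equation}
where $\tau=\HH^d|_{T_pM_1}+\HH^d|_{T_pM_2}$ in case (a), and $\tau=\HH^d|_{T_pM_1}$ in case (b).

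Now let $g\ge0$ be Lipschitz. Multiplying $g$ by radial cutoffs, we can squeeze $g\mathbf 1_B$ between two Lipschitz functions supported in $\Ball(0,2)$. Their $\tau$-integrals can be made arbitrarily close, since $\tau(\partial B)=0$. Hence \eqref{eq:limit} also holds for $f=g\mathbf 1_B$. Dividing by the case $g=1$ gives $\int g\dd\nu_j\to\tau(B)^{-1}\int_Bg\dd\tau$, which is the asserted weak convergence.
\end{proof}

\subsection{Singularity Score}

Fix an interval $[\eta_-,\eta_+]\subset(0,1)$. Call a probability measure $\nu$ on $\overline B$ \emph{stable} if, for some $k$,
\begin{equation}\label{eq:stable}
\TQ_k(\nu)<\eta_-,\qquad \eta_+<\TQ_{k-1}(\nu),\qquad \lambda_k(\Sigma[\nu])>\lambda_{k+1}(\Sigma[\nu]).
\end{equation}
Every $\eta\in[\eta_-,\eta_+]$ then selects the dimension $k$ and gives the same score, which we denote by $\sigma(\nu)$.

\begin{lem}\label{lem:cont}
Let $\nu_j\to\nu$ weakly on $\overline B$, where $\nu$ is stable, and let $\eta_j\in[\eta_-,\eta_+]$. Then $\sigma_{\eta_j}(\nu_j)\to\sigma(\nu)$.
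\end{lem}

\begin{proof}
The covariance matrices converge, and hence so do their eigenvalues. For large $j$, the measure $\nu_j$ therefore satisfies \eqref{eq:stable} with the same $k$ as $\nu$. Let $U_j\in\RR^{D\times k}$ be its matrix of leading orthonormal eigenvectors. Every subsequence has a further subsequence along which $U_j$ converges to some $U$. Passing to the limit in the eigenvector equations shows that $U$ is a matrix of leading orthonormal eigenvectors for $\nu$. Along this subsequence $(U_j^\top)_*\nu_j\to(U^\top)_*\nu$ weakly, so $\sigma_{\eta_j}(\nu_j)\to\sigma(\nu)$ by continuity of $\Delta$. Hence the whole sequence converges to $\sigma(\nu)$.
\end{proof}

\begin{lem}\label{lem:models}
If $\eta_+<\eta_*$, then all disks and crosses are stable, $\sigma(\unif_P)=0$, and $\inf_{p\in S}\sigma(\chi_p)>0$.
\end{lem}

\begin{proof}
By symmetry, $\unif_P$ has mean zero and covariance $c\,\Pi_P$, where $c>0$ depends only on $d$. Thus $\TQ_d=0$ and $\TQ_{d-1}=1/d$, so $\unif_P$ is stable with $k=d$ by \eqref{eq:eta}. Its projection is $\unif_d$, and its score is zero.

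The cross $\chi_p$ has covariance $\frac c2A_p$. Thus $\TQ_m=0$ and $\TQ_{m-1}\ge\eta_*$, so $\chi_p$ is stable with $k=m$. Its projection is carried by two proper subspaces of $\RR^m$, and hence differs from $\unif_m$. So $\sigma(\chi_p)>0$. Tangent spaces vary continuously, so $p\mapsto\chi_p$ is weakly continuous. By Lemma \ref{lem:cont}, $p\mapsto\sigma(\chi_p)$ is continuous on the compact set $S$, and has a positive minimum.
\end{proof}

\subsection{Proof of the main theorem}\label{sect:main}

Put $\xi=\frac13\inf_{p\in S}\sigma(\chi_p)$, which is positive by Lemma \ref{lem:models}.

\paragraph{Compactness.} We claim that there is $\varepsilon>0$ such that, for all $x\in M$, all $r\le\varepsilon$, all $\eta\in[\eta_-,\eta_+]$ and all $r$-accurate $\rho$,
\begin{align}
e(x)\le\varepsilon r&\implies\sigma_\eta(\rho_{x,r})>2\xi,\label{eq:near}\\
e(x)\ge2r&\implies\sigma_\eta(\rho_{x,r})<\xi.\label{eq:far}
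\end{align}
If not, choose a counterexample $(x_j,r_j,\eta_j,\rho_j)$ for each $\varepsilon=1/j$. Pass to a subsequence along which the same implication fails, the $x_j$ lie on the same manifold, and $x_j\to p$. If \eqref{eq:near} fails, then Lemmas \ref{lem:blowup}(a), \ref{lem:cont} and \ref{lem:models} show that the scores tend to $\sigma(\chi_p)\ge3\xi$, although they are at most $2\xi$. If \eqref{eq:far} fails, then Lemmas \ref{lem:blowup}(b), \ref{lem:cont} and \ref{lem:models} show that they tend to $0$, although they are at least $\xi$. This proves the claim.

\paragraph{Empirical estimation.} Fix $r>0$ and put $t=r^{d+2}/4$. By the Arzel\`a--Ascoli theorem, there are $f_1,\dots,f_K\in\mathcal F$ such that every member of $\mathcal F$ is uniformly within $t$ of one of them. Omitting one sample point changes an integral by at most $1/n$, so
\[
\max_{i\le n}\|\mu_n^i-\mu\|_{\BL}\le\frac1n+2t+\max_{k\le K}\Big|\frac1n\sum_{l=1}^nf_k(X_l)-\int f_k\dd\mu\Big| .
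\]
By the law of large numbers, the right side is at most $4t$ with probability tending to $1$.\footnote{For $n\ge1/t$, Hoeffding's inequality bounds the failure probability by $2Ke^{-nt^2/2}$.} On this event, all of $\mu_n^1,\dots,\mu_n^n$ are $r$-accurate.

\paragraph{Combining the steps.} Take $r_0=c_A=\varepsilon$, and let $r\le r_0$. For large $n$ the event above has probability at least $q$. On it, \eqref{eq:near} and \eqref{eq:far} apply with $x=X_i$ and $\rho=\mu_n^i$, for every $i$ and $\eta$. Since $e(X_i)\le\dist(X_i,S)$, implication \eqref{eq:near} gives (1). Implication \eqref{eq:far} gives $\hat\sigma_i<\xi$ whenever $e(X_i)\ge2r$. Under \eqref{eq:sub}, this is the case whenever $\dist(X_i,S)\ge2Cr$, which proves (2) with $c_B=2C$. \qed

\paragraph{Remark.} If $S$ is empty, then (1) is vacuous and only disks occur. The same proof gives \eqref{eq:far} for any $\xi>0$ and $\eta_+<1/d$. If we also require $2r_0\le\dist(M_1,M_2)$, it applies to every sample point.

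\section{The transversality hypothesis}\label{app:sharp}

We prove Proposition \ref{prop:sharp}. Suppose that \eqref{eq:sub} fails. Then there are $x_j\in M\setminus S$ with $e(x_j)=o(t_j)$, where $t_j=\dist(x_j,S)$. After passing to a subsequence and relabelling the manifolds, we may assume that $x_j\in M_1$ and $x_j\to p$. The $t_j$ are bounded, so $e(p)=0$. Hence $p\in S$ and $t_j\to0$. Parts (a) and (b) both start from this sequence.

\begin{proof}[Proof of (a)]
Let $y_j\in M_2$ and $z_j\in S$ be nearest points to $x_j$. Along a subsequence, the unit vectors $(x_j-z_j)/t_j$ converge to some $v$. Since $\|x_j-y_j\|=o(t_j)$, also $(y_j-z_j)/t_j\to v$. Applying \eqref{eq:chart} to both manifolds gives $v\in T_pM_1\cap T_pM_2$, which equals $T_pS$ if the intersection is clean. But $x_j-z_j$ is orthogonal to $T_{z_j}S$, because $z_j$ is a nearest point. So the unit vector $v$ is also orthogonal to $T_pS$, a contradiction.
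\end{proof}

\begin{proof}[Proof of (b)]
Suppose that such constants exist. By Lemma \ref{lem:models}, $\chi_p$ is stable for $\eta_-=\eta_+=\eta$; this is our only use of $\eta<\eta_*$. Put $r_j=\sqrt{e(x_j)t_j}$, so that $e(x_j)=o(r_j)$ and $r_j=o(t_j)$. For each large $j$, choose a finite sample with the following properties:
\begin{itemize}
\item statements (1) and (2) hold at radius $r_j$;
\item every $\mu_n^i$ is $r_j$-accurate;
\item there are sample points $Y_j\in\Ball(x_j,r_j/j)$ and $Z_j\in\Ball(p,r_j/j)$.
\end{itemize}
Such a sample exists. For large $n$ the first property has probability at least $1/2$ by assumption. The other two have probability tending to $1$, by Subsection \ref{sect:main} and because $\mu$ has support $M$.

Both $Y_j$ and $Z_j$ tend to $p$, and both $e(Y_j)$ and $e(Z_j)$ are $o(r_j)$. By Lemmas \ref{lem:blowup}(a) and \ref{lem:cont}, the scores at $Y_j$ and at $Z_j$ have the same limit $\sigma(\chi_p)$. For large $j$, however, $\dist(Z_j,S)<c_Ar_j$ and $\dist(Y_j,S)>c_Br_j$. Thus (1) and (2) give $2\xi\le\sigma(\chi_p)\le\xi$, a contradiction.
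\end{proof}

\begin{proof}[Proof of (c)]
Let $N_1,N_2\subset\RR^3$ be unit spheres whose centres are at distance $1$. They meet at angle $\pi/3$ along a circle $\Gamma$. Fix $z\in\Gamma$ and put
\[ M_1=N_1\times\{0\},\qquad M_2=\big\{(y,\|y-z\|^2):y\in N_2\big\}. \]
Then $S$ is the single point $p=(z,0)$. The tangent planes there are $T_zN_1\times\{0\}$ and $T_zN_2\times\{0\}$, which meet in a line at angle $\pi/3$. For $x=(y,0)$ with $y\in\Gamma$, we have $\dist(x,S)=\|y-z\|$ and $e(x)\le\|y-z\|^2$. Letting $y\to z$ shows that \eqref{eq:sub} fails.

The matrix $A_p$ has the distinct eigenvalues $2,\frac32,\frac12,0$, so $\TQ_k(\chi_p)=1,\frac12,\frac18,0$ for $k=0,1,2,3$. Hence $\chi_p$ is stable for every $\eta_-=\eta_+=\eta\in(0,1)\setminus\{\frac18,\frac12\}$, and the proof of (b) applies to each such $\eta$.
\end{proof}

\end{document}
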